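# Bandits with Gradual Learning Curves and Heterogeneous Arrivals: A Sharp log log K Regret Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who assigns a case to a transplant center also decides which center gains experience. When cases differ in where they can be treated and how well, the value of that experience depends on cases that have not yet arrived. We determine the cost of this uncertainty. There are $K$ centers and an arbitrary sequence of $T$ cases, fixed in advance and revealed online. Each case has its own eligible centers and nondecreasing learning curves, and the benchmark is the best assignment in hindsight. Suppose that an $e$-fold increase in experience raises success probabilities by at most $\delta\le1/\ln(2K)$, and that $T\ge 2K$. If curves are revealed on arrival, the minimax regret is $\delta T(\ln\ln K+O(1))$, and a polynomial-time water-filling algorithm attains it. For deterministic policies the minimax regret is $\delta T(\ln K+O(1))$. Under worst-case spillovers between centers that are no stronger than own practice, its leading term is $\frac12\delta T\ln K$. The $\ln\ln K$ bound also holds when each curve is an unknown linear potential times a known gradual shape bounded away from zero, at an additional cost that grows as $\tilde O(\sqrt T)$. For arbitrary nondecreasing curves, including S-curves, we show that the advantage in learning speed needed to offset clairvoyance has its threshold at order $\log K$.

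**Key words:** multi-armed bandit, endogenous learning curves, heterogeneous arrivals, online matching, increasing returns, minimax regret, fairness

## 1. Introduction

Surgeons, technicians and service agents improve by doing their jobs, so every assignment of work is also an investment. The investment pays only if later work can go to whoever was trained. In split liver transplantation (SLT), for example, a graft can travel a limited distance, and its prospects vary with the recipient and the team. A planner who concentrates early surgeries at one center may find that later grafts cannot reach it. A planner who spreads them widely leaves every center inexperienced.

Tang, Li, Scheller-Wolf and Tayur (henceforth Tang et al.) model SLT expansion as a multi-armed bandit with learning curves, and they give $O(\log t)$ regret bounds for their L-UCB algorithm. Their main model has a single liver type. Their appendix adds two realistic features: heterogeneous livers that build a shared stock of experience (their Section EC.5.2), and experience that spills over between arms (their Section EC.5.1). Their analysis concerns fixed curves and long horizons, where training is a transient. They leave open the guarantees attainable while learning is still under way.

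We address that question for heterogeneous arrivals. With one case type, the offline optimum uses a single arm (Heidari et al. 2016). With many types, it trains a portfolio of centers chosen with the whole future in view. An online planner therefore loses reward even if every curve is known.

Call a curve *$\delta$-gradual* if it gains at most $\delta$ per $e$-fold increase in experience, and put $L=\lfloor\log_2(4K)\rfloor$. The table assumes that gradual curves are revealed on arrival, that the case sequence is fixed in advance, that $T\ge2K$, and that $\delta\le1/\ln(2K)$.

| Setting | Minimax regret divided by $\delta T$ | Result |
|---|---|---|
| Randomized policies | $\ln L\pm4$ | Theorem 1 |
| Deterministic policies | $\ln K\pm2$ | Proposition 1 |
| Randomized policies, worst-case spillovers no stronger than own practice | $\frac12\ln K\pm(2\ln L+8)$ | Theorem 5 |

In words, not knowing the future costs a factor of $\log K$ in experience. A deterministic policy loses a factor of $K$, and spillovers can raise the optimal factor to about $\sqrt K$.

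Our algorithm, L-FILL, yields three further results.

- **Arbitrary curves.** Against a clairvoyant whose centers learn $c$ times more slowly, regret per case vanishes as $c/\log K\to\infty$. It can be a constant when $c$ is a small multiple of $\log K$ (Theorem 2).
- **Fairness.** For curves with diminishing returns, we give a guarantee for every group of patients who share an eligible center. If these curves depend only on the center, the optimal competitive ratio is $\Theta(\log K)$ (Theorem 3).
- **Unknown potentials.** Suppose that curve shapes are known, gradual and bounded away from zero, and that potentials are linear in observed features. Then bandit feedback preserves the $\ln\ln K$ bound up to an $\tilde O(\sqrt T)$ term (Theorem 4).

Section 2 reviews related work and Section 3 gives the model. Section 4 presents L-FILL and its regret bounds. Section 5 treats fairness, Section 6 treats unknown potentials and spillovers, and Section 7 concludes. All proofs are in the Electronic Companion.

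## 2. Literature Review

Four streams of work are relevant: a) bandits with learning curves; b) online allocation; c) correlated rounding; and d) fairness.

**Bandits with learning curves.** Regret for improving arms is studied by Heidari et al. (2016), Metelli et al. (2022), Fiandri et al. (2024), and Amichay and Mansour (2025). For unknown concave curves, the optimal competitive ratio is of order $K$ for deterministic policies (Patil et al. 2023) and about $\sqrt K$ for randomized ones (Blum and Ravichandran 2025; see also Li 2026). Genalti et al. (2024) let pulls advance neighboring arms in a graph. In these papers every arm is always available, and the difficulty is an unknown curve. Sleeping bandits (Kleinberg et al. 2010) allow changing availability, but their arms do not improve with use. We know of no earlier minimax result that combines learning curves with arbitrary heterogeneous arrivals.

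**Online allocation.** Online matching is well understood under diminishing cumulative returns, where balancing loads is desirable (Devanur and Jain 2012, Banerjee et al. 2026). Learning curves create increasing cumulative returns. Blum et al. (2015) study such economies of scale with stochastic arrivals. With a common logarithmic curve, our offline problem is a variant of minimum-entropy set cover (Halperin and Karp 2005).

The closest precedents are the problem of picking a winner (Awerbuch et al. 1996) and online set cover (Alon et al. 2009). We borrow from them the growth of weights from order $1/K$ and the use of shrinking candidate sets in lower bounds. In set cover, a set is bought at a fixed price. Here a center can be trained to any level, and only by giving it cases that other centers also need. Our main new device is a quantile rule that handles all levels at once. The comparison with a slower clairvoyant follows Kalyanasundaram and Pruhs (2000).

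**Correlated rounding.** Rounding with shared exponential clocks is standard (Kleinberg and Tardos 2002, Buchbinder et al. 2013). Li and El Gamal (2018) bound the entropy of the outcome of such rounding, which is related in spirit to our Lemma 2. The collision estimate used for Theorem 3 is also known (Moulton and Jiang 2018).

**Fairness.** Tang et al. guarantee selection probabilities to arms. Our guarantee protects groups of patients, as in proportionally fair clustering (Chen et al. 2019). The training bonus for spillovers uses the logarithmic potential familiar from online proportional fairness (Banerjee et al. 2023).

## 3. Problem Formulation and Model Setup

### 3.1. The Assignment Problem

There are $K\ge2$ centers (arms) and $T$ cases. Case $t$ has a nonempty set $E_t$ of eligible centers. For each $a\in E_t$ it has a nondecreasing curve $\theta_{t,a}:[0,\infty)\to[0,1]$. The sequence of cases is arbitrary, but it does not depend on the planner's random choices.

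When case $t$ arrives, the planner irrevocably chooses $a_t\in E_t$. Let $s_t$ be the number of earlier cases assigned to $a_t$. The outcome is Bernoulli with mean $\theta_{t,a_t}(s_t)$. Liver quality, recipient health, travel time and prior experience all enter through the curves. Except in Section 6.1, $E_t$ and the curves of case $t$ are revealed when it arrives.

**Definition 1 (Gradual curve).** A nondecreasing curve $\theta$ is *$\delta$-gradual*, for $\delta>0$, if
$$\theta(s')-\theta(s)\le\delta\ln\frac{s'+1}{s+1}\qquad\text{for all }s'\ge s\ge0.$$

For example, the power-law curve $\alpha-b(s+1)^{-\gamma}$ is $b\gamma$-gradual. Concavity is not required.

### 3.2. Regret

Let $\mathrm{OPT}$ be the largest expected total reward of any assignment of the whole sequence. For a policy, let
$$\mathrm{ALG}=\mathbb E\sum_t\theta_{t,a_t}(s_t),\qquad R=\mathrm{OPT}-\mathrm{ALG}.$$
The minimax regret $R^*(K,T,\delta)$ is the infimum over randomized policies of the supremum of $R$ over sequences with $\delta$-gradual curves.

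Throughout, $L=\lfloor\log_2(4K)\rfloor\ge3$ and $\ln_+z=\max\{0,\ln z\}$. Note that $\ln L=\ln\ln K+O(1)$.

## 4. L-FILL Algorithm and Regret Bounds

### 4.1. The L-FILL Algorithm

L-FILL first splits case $t$ into *shares* $x_{t,a}\ge0$, which sum to one and vanish outside $E_t$. Every center, eligible or not, then receives the *credit*
$$y_{t,a}=2x_{t,a}+\frac1{2K}.$$
For $u>0$, define
$$\mu_{t,a}(u)=\#\{\tau<t:\ y_{\tau,a}\ge u\},\qquad f_{t,a}(u)=\theta_{t,a}\big(\mu_{t,a}(u)\big).$$

We interpret $\mu_{t,a}(u)$ as the experience that center $a$ promises in return for a share $u$. Under correlated rounding, a center that wins with share $u$ has probably also won many earlier cases in which its share was comparable. The factor 2 lets its shares grow.

The shares and a *level* $v_t\in[0,1]$ are chosen so that, for every $a\in E_t$,
$$f_{t,a}(x_{t,a})\ge v_t\ \text{ if }x_{t,a}>0,\qquad f_{t,a}(u)\le v_t\ \text{ for all }u>x_{t,a}.\tag{1}$$

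Such a choice exists. Each $f_{t,a}$ is a nonincreasing, left-continuous step function with finitely many values. Among these values, let $v_t$ be the largest $v$ for which the intervals $\{u:f_{t,a}(u)\ge v\}$ have total length at least one. The intervals $\{u:f_{t,a}(u)>v_t\}$ then have total length below one. By any fixed rule, choose each $x_{t,a}$ between the lengths of its two intervals so that the shares sum to one.

**Algorithm 1: L-FILL**

1. **Initialize.** Draw independent rate-one exponential *clocks* $\xi_1,\dots,\xi_K$, once.
2. **Fill.** When case $t$ arrives, compute $x_t$ and $v_t$ satisfying (1).
3. **Assign.** Choose $a_t=\arg\min_{a:\,x_{t,a}>0}\xi_a/x_{t,a}$.
4. **Update.** Record the credits $y_{t,a}$ and return to Step 2.

Step 2 amounts to sorting at most $Kt$ values. The algorithm needs neither $T$ nor $\delta$, and its shares do not depend on the clocks.

### 4.2. L-FILL Regret Bounds

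Two lemmas hold for all nondecreasing curves. The first says that no center can beat the levels often.

**Lemma 1 (Levels are high).** *For every center $a$ and integer $m\ge0$, at most $Lm$ cases $t$ satisfy both $a\in E_t$ and $\theta_{t,a}(m)>v_t$.*

The second says that actual experience is usually within a constant factor of promised experience. Put $\mu_t=\mu_{t,a_t}(x_{t,a_t})$ and $X_t=(\mu_t+1)/(s_t+1)$.

**Lemma 2 (Promises are nearly kept).** *For $r\ge5/2$,*
$$\mathbb E\,\#\{t:X_t\ge r\}\le T\psi(r),\qquad\psi(r):=\frac5{2r}\Big(1+\ln\frac{2r}5\Big).$$
*Moreover, $\mathbb E\sum_t\ln_+X_t\le3T$.*

**Theorem 1.** *(a) On every sequence with $\delta$-gradual curves, L-FILL has $R\le\delta T(\ln L+4)$.*

*(b) If $T\ge L$ and $\delta\le1/\ln L$, then*
$$\delta T\max\{\ln L-4,\ 1/9\}\ \le\ R^*(K,T,\delta)\ \le\ \delta T(\ln L+4).$$

The lower bound $\ln L-4$ needs only one common curve, with centers on a line and eligibility sets that are intervals. Arbitrary case-dependent curves therefore cost only $O(\delta)$ more per case than this simple geography does.

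The lower bound is linear in $T$ because its curve keeps rising throughout the horizon. It does not conflict with logarithmic bounds for fixed curves as $T\to\infty$.

Randomization is essential. Call a policy *deterministic* if its choice is a function of the cases and outcomes observed so far. L-UCB with fixed tie-breaking is an example.

**Proposition 1.** *If $T\ge K$ and $\delta\le1/\ln K$, the minimax regret over deterministic policies for $\delta$-gradual curves lies between $\delta T(\ln K-2)$ and $\delta T(\ln K+1)$.*

### 4.3. S-Shaped and Other Steep Curves

For steep curves, $\delta$ is large and Theorem 1 is uninformative. The factor $L$ still governs the problem when we measure it in learning speed. For an integer $c\ge1$, let $\mathrm{OPT}_c$ be the offline optimum with each $\theta_{t,a}(s)$ replaced by $\theta_{t,a}(\lfloor s/c\rfloor)$.

**Theorem 2.** *Allow arbitrary nondecreasing curves.*

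*(a) For an integer $h\ge3$, run L-FILL with input curves $m\mapsto\theta_{t,a}(\lfloor m/h\rfloor)$. Its reward under the true curves satisfies*
$$\mathrm{OPT}_c-\mathrm{ALG}\le T\big(Lh/c+\psi(h)\big).$$
*For $c\ge L$ and $h=\lceil3\sqrt{c/L}\,\rceil$, this is $O\big(T\sqrt{L/c}\,(1+\ln(c/L))\big)$.*

*(b) If $T\ge L$ and $c\le L/48$, every policy has $\mathrm{OPT}_c-\mathrm{ALG}\ge T/4$ on some sequence.*

## 5. Fairness and the Competitive Ratio

Selection floors for centers can be imposed by an independent lottery that reserves some cases. A reserved case has a singleton eligibility set. Theorem 1(a) therefore holds against a clairvoyant bound by the same lottery.

L-FILL also protects patients. Say that $\theta$ has *diminishing returns* if $\theta(s)/(s+1)$ is nonincreasing on the integers. This holds whenever the reward of the $i$th pull is a nonnegative concave function of $i\ge0$.

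**Theorem 3.** *Suppose that all curves are nondecreasing and have diminishing returns.*

*(a) Fix a center $a$ and an integer $m\ge0$. Under L-FILL, all but at most $Lm$ of the cases eligible at $a$ succeed with probability at least $\theta_{t,a}(m)/6$.*

*(b) If $\theta_{t,a}=\theta_a$ depends only on the center, L-FILL has $\mathrm{ALG}\ge\mathrm{OPT}/(6L)$. For $T\ge L$, every policy has $\mathrm{ALG}\le12\,\mathrm{OPT}/L$ on some such sequence with $\mathrm{OPT}>0$.*

Part (a) does not depend on $T$ or on the other patients. A small region keeps its guarantee however much demand arises elsewhere.

## 6. Extensions

### 6.1. Unknown Potentials and Feature-Based Rewards

Suppose that
$$\theta_{t,a}(s)=\alpha_{t,a}\,g_{t,a}(s),\qquad\alpha_{t,a}=\langle w,\phi_{t,a}\rangle\in[0,1].$$
The vector $w\in\mathbb R^d$ is unknown, with $\|w\|_2\le\sqrt d$. On arrival, the planner sees $E_t$, the shapes $g_{t,a}$, and the features $\phi_{t,a}$, which satisfy $\|\phi_{t,a}\|_2\le1$. After the assignment, it sees only the Bernoulli outcome. Indicator features give one unknown potential for each pair of center and liver type, as in Tang et al.

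**Theorem 4.** *Suppose that every $g_{t,a}$ is $\delta$-gradual with values in $[\kappa,1]$, where $\kappa>0$. There is a polynomial-time policy that, given $T$ and $\kappa$, has*
$$R\le\delta T(\ln L+5)+O\big(\kappa^{-1}d\sqrt T(1+\ln T)^{3/2}\big).$$

Inserting ordinary confidence bounds into L-FILL would make the shares depend on the clocks, and the proof of Lemma 2 would fail. Our policy learns from a random subset of *audited* cases. It thins their outcomes so that they carry no information about the clocks.

*Remark 1.* Some knowledge of the shapes is necessary. If $\delta$-gradual curves are entirely unknown, $T\ge K\ge3$, and $\delta\le1/\ln K$, then every policy has worst-case regret at least $\delta T(\ln K-\ln\ln K-3)$.

### 6.2. Arm Correlation

Now let each case assigned to center $j$ give center $a$ an amount $\beta_{a,j}$ of experience, so that $s_t=\sum_{\tau<t}\beta_{a_t,a_\tau}$. This is the time-invariant form of the experience-correlated model of Tang et al. We assume that $\beta$ is known, with $\beta_{a,a}=1$ and $0\le\beta_{a,j}\le1$. Curves are again revealed on arrival, and the clairvoyant enjoys the same spillovers.

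**Theorem 5.** *Let $T\ge K$ and let all curves be $\delta$-gradual.*

*(a) For every such $\beta$, there is a polynomial-time policy that, given $T$ and $\delta$, has*
$$R\le\delta T\big(\tfrac12\ln K+2\ln L+8\big).$$

*(b) If $\delta\le1/\ln K$, there is such a $\beta$, symmetric and with entries in $\{0,1\}$, for which every policy has $R\ge\delta T(\frac12\ln K-\ln L-4)$ on some sequence.*

Spillovers never lower the reward of an assignment. They can raise regret because a clairvoyant can use them to train many centers before any of those centers receives a case.

## 7. Concluding Remarks

For gradual curves, we determined the minimax regret of assignment with learning by doing to within $4\delta$ per case. The policy that attains it makes one persistent random choice among the centers and lets their shares grow geometrically.

These are worst-case results. The bound $\ln L+4$ improves on the deterministic bound $\ln K+1$ only when $K$ is near 200 or larger, and we report no numerical study. The optimal additive constant in Theorem 1 and the optimal rate in Theorem 2(a) remain open. So do the regret for each individual spillover matrix and the combination of spillovers with unknown potentials.

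## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Alon N, Awerbuch B, Azar Y, Buchbinder N, Naor J (2009) The online set cover problem. *SIAM Journal on Computing* 39(2).

Amichay O, Mansour Y (2025) Rising rested MAB with linear drift. arXiv:2501.04403.

Awerbuch B, Azar Y, Fiat A, Leighton T (1996) Making commitments in the face of uncertainty: How to pick a winner almost every time. *STOC*.

Banerjee S, Deo-Campo Vuong RN, Kleinberg R (2026) Water-filling is universally minimax optimal. arXiv:2603.26893.

Banerjee S, Gkatzelis V, Hossain S, Jin B, Micha E, Shah N (2023) Proportionally fair online allocation of public goods with predictions. *IJCAI*.

Blum A, Mansour Y, Yang L (2015) Online allocation and pricing with economies of scale. *WINE*.

Blum A, Ravichandran K (2025) Nearly-tight approximation guarantees for the improving multi-armed bandits problem. *ALT*.

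Buchbinder N, Naor J, Schwartz R (2013) Simplex partitioning via exponential clocks and the multiway cut problem. *STOC*.

Chen X, Fain B, Lyu L, Munagala K (2019) Proportionally fair clustering. *ICML*.

Devanur NR, Jain K (2012) Online matching with concave returns. *STOC*.

Fiandri M, Metelli AM, Trovò F (2024) Rising rested bandits: Lower bounds and efficient algorithms. arXiv:2411.14446.

Genalti G, Mussi M, Gatti N, Restelli M, Castiglioni M, Metelli AM (2024) Bridging rested and restless bandits with graph-triggering: Rising and rotting. arXiv:2409.05980.

Halperin E, Karp RM (2005) The minimum-entropy set cover problem. *Theoretical Computer Science* 348.

Heidari H, Kearns M, Roth A (2016) Tight policy regret bounds for improving and decaying bandits. *IJCAI*.

Kalyanasundaram B, Pruhs K (2000) Speed is as powerful as clairvoyance. *Journal of the ACM* 47(4).

Kleinberg J, Tardos É (2002) Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM* 49(5).

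Kleinberg R, Niculescu-Mizil A, Sharma Y (2010) Regret bounds for sleeping experts and bandits. *Machine Learning* 80.

Li CT, El Gamal A (2018) Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64(11).

Li X (2026) Prior-free competitive ratios for improving bandits: Scale, curvature and horizon are free, but not jointly under noise. arXiv:2609.17595.

Metelli AM, Trovò F, Pirola M, Restelli M (2022) Stochastic rising bandits. *ICML*.

Moulton R, Jiang Y (2018) Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*.

Patil V, Nair V, Ghalme G, Khan A (2023) Mitigating disparity while maximizing reward: Tight anytime guarantee for improving bandits. *IJCAI*.

Tang Y, Li A, Scheller-Wolf A, Tayur S. Multi-armed bandits with endogenous learning curves: Applications to split liver transplantation and personalized marketing. Working paper, Carnegie Mellon University.

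# Electronic Companion

We repeatedly use two elementary bounds, valid for $A>0$:
$$\sum_{i=1}^n\ln\frac Ai\le n\ln\frac{eA}n,\qquad\sum_{i\ge1}\ln_+\frac Ai\le A.\tag{EC.1}$$
The first follows from $n!\ge(n/e)^n$. The second follows by comparison with $\int_0^A\ln(A/u)\,du$.

## EC.1. Proofs for Section 4

### EC.1.1. Proof of Lemma 1

Fix $a$ and $m$. Call case $t$ *low* if $a\in E_t$ and $\theta_{t,a}(m)>v_t$. For a low case, $\mu_{t,a}(u)\ge m$ implies $f_{t,a}(u)>v_t$. By (1),
$$\mu_{t,a}(u)\ge m\ \Longrightarrow\ x_{t,a}\ge u.\tag{EC.2}$$
If $m=0$, the premise holds for every $u$. Since $x_{t,a}\le1$, no case is low.

Let $m\ge1$ and $u_j=(2^j-1)/(2K)$. We claim that a low case preceded by at least $jm$ low cases has $x_{t,a}\ge u_j$. This is trivial for $j=0$.

Suppose it holds for $j$, and take a low case preceded by at least $(j+1)m$ low cases. The last $m$ of those had shares at least $u_j$. Their credits are thus at least $2u_j+1/(2K)=u_{j+1}$, and (EC.2) gives $x_{t,a}\ge u_{j+1}$.

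Finally, $2^L>2K$ and both numbers are even, so $u_L>1$. Hence no low case is preceded by $Lm$ low cases. ∎

### EC.1.2. Proof of Lemma 2

The shares are deterministic and sum to one. Thus $Z_t=\xi_{a_t}/x_{t,a_t}$ is exponential with rate one, and $\mathbb P(a_t=a)=x_{t,a}$.

For $z\ge0$, put $M_a=\#\{\tau\le T:\xi_a\le zy_{\tau,a}\}$. Since $\mathbb P(\xi_a\le u)\le u$ and $\sum_ay_{\tau,a}=5/2$,
$$\mathbb E\sum_aM_a\le\tfrac52zT.$$

Suppose that $a_t=a$ and $Z_t\le z$. Then $\xi_a\le zx_{t,a}$. So $M_a$ counts every case counted by $\mu_t$, and it also counts $t$ itself. Hence $\mu_t+1\le M_a$.

If in addition $X_t\ge r$, then $s_t+1\le M_a/r$. Over the cases assigned to $a$, the values $s_t+1$ are distinct positive integers. At most $M_a/r$ of these cases therefore have both $Z_t\le z$ and $X_t\ge r$. It follows that
$$\mathbb E\,\#\{t:X_t\ge r\}\le Te^{-z}+\frac{5zT}{2r}.$$
Taking $z=\ln(2r/5)$ proves the first claim. For the second,
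$$\mathbb E\sum_t\ln_+X_t=\int_1^\infty\mathbb E\,\#\{t:X_t\ge r\}\frac{dr}r\le T\Big(\ln\frac52+\int_0^\infty(1+z)e^{-z}dz\Big)<3T.\qquad∎$$

### EC.1.3. Proof of Theorem 1(a)

By (1), $v_t\le\theta_{t,a_t}(\mu_t)\le\theta_{t,a_t}(s_t)+\delta\ln_+X_t$. Lemma 2 then gives
$$\sum_tv_t-\mathrm{ALG}\le3\delta T.\tag{EC.3}$$

Let an optimal assignment give center $a$ the set $S_a$ of $n_a$ cases. For $t\in S_a$, let $m_t$ be the least integer with $\theta_{t,a}(m_t)>v_t$, or $\infty$ if there is none. By Lemma 1, $m_t\ge1$, and the $i$th smallest $m_t$ in $S_a$ is at least $i/L$.

On case $t\in S_a$, the optimum earns at most
$$\theta_{t,a}(n_a-1)\le v_t+\delta\ln_+(n_a/m_t).$$
If $m_t\ge n_a$, this holds by the definition of $m_t$. Otherwise it follows from $\theta_{t,a}(m_t-1)\le v_t$ and Definition 1.

By (EC.1), the total excess over $S_a$ is at most $\delta\sum_{i\le n_a}\ln(n_aL/i)\le\delta n_a(\ln L+1)$. Therefore
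$$\mathrm{OPT}-\sum_tv_t\le\delta T(\ln L+1).\tag{EC.4}$$
Adding (EC.3) and (EC.4) completes the proof. ∎

### EC.1.4. Proof of Theorem 1(b)

For each lower bound, it suffices to give a random sequence on which every policy has the stated expected regret.

**The halving sequence.** Let $P=L-1$ and $n=\lceil T/P\rceil$. Since $T\ge L\ge3$, we have $n\le2T/P\le3T/L$. Choose $a^\circ$ uniformly among the first $2^{P-1}\le K$ centers.

Divide the cases into phases $j=0,\dots,P-1$ of $n$ cases each, stopping after $T$ cases. In phase $j$, the eligible set is the dyadic interval of $2^{P-1-j}$ centers that contains $a^\circ$. All cases and centers share one curve.

Given everything observed through phase $i$, the center $a^\circ$ is uniform on that phase's interval. A center used in phase $i$ is thus still eligible in phase $j>i$ with probability $2^{-(j-i)}$. An earlier case contributes to $s_t$ only if its center is still eligible. Hence every policy satisfies
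$$\mathbb E[s_t+1]\le n+n\sum_{k\ge1}2^{-k}=2n\qquad\text{for all }t.\tag{EC.5}$$
The clairvoyant can give every case to $a^\circ$.

**The bound $\ln L-4$.** Use the curve $\theta(s)=\min\{1,\delta\ln(1+s/n)\}$, which is $\delta$-gradual because $n\ge1$. For $s<T$ we have $1+s/n\le L$, so the truncation is inactive.

Jensen's inequality and (EC.5) give $\mathrm{ALG}\le\delta T\ln3$. On the other hand,
$$\mathrm{OPT}\ge\delta\sum_{i=1}^T\ln\frac in\ge\delta T\Big(\ln\frac Tn-1\Big)\ge\delta T(\ln L-\ln3-1).$$
The regret is at least $\delta T(\ln L-1-\ln9)\ge\delta T(\ln L-4)$.

**The bound $1/9$.** Let the first $\lceil T/2\rceil$ cases have zero curves and be eligible at centers 1 and 2. Choose one of these two centers uniformly. Let the remaining cases be eligible only there, with the $\delta$-gradual curve $\delta\min\{s,T-1\}/T$.

In expectation, half of the early cases went to the other center. The regret is therefore $\delta\lfloor T/2\rfloor\lceil T/2\rceil/(2T)\ge\delta T/9$. ∎

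### EC.1.5. Proof of Proposition 1

Let $U_t=\max_{a\in E_t}\theta_{t,a}(T-1)$, and assign each case to a maximizer. Suppose that center $a$ receives $n_a$ cases. By Definition 1, (EC.1), and the bound $\ln K$ on entropy,
$$\sum_tU_t-\mathrm{ALG}\le\delta\sum_an_a\ln\frac{eT}{n_a}\le\delta T(\ln K+1).\tag{EC.6}$$
Since $\mathrm{OPT}\le\sum_tU_t$, the upper bound follows.

For the lower bound, let $n=\lceil T/K\rceil\le2T/K$ and use the curve $\min\{1,\delta\ln_+((s+1)/n)\}$. Let $E_t$ consist of the centers that have received fewer than $n$ cases. This set is nonempty because $t-1<Kn$.

All of the policy's outcomes are zero. Since the policy is deterministic, the sequence can be computed in advance. The sets $E_t$ are nested, so some center is always eligible. The truncation is inactive because $T/n\le K$. Thus $\mathrm{OPT}\ge\delta T(\ln(T/n)-1)\ge\delta T(\ln K-2)$. ∎

### EC.1.6. Proof of Theorem 2

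(a) Case $t$ has mean reward at least $v_t$ unless $s_t<\lfloor\mu_t/h\rfloor$, which implies $X_t\ge h$. By Lemma 2, $\mathrm{ALG}\ge\sum_tv_t-T\psi(h)$.

Suppose that the slower clairvoyant gives $n_a$ cases to center $a$. Each earns at most $\theta_{t,a}(\lfloor n_a/c\rfloor)$, which is the input curve evaluated at $m=h\lfloor n_a/c\rfloor$. By Lemma 1, this exceeds $v_t$ for at most $Lhn_a/c$ cases, each time by at most one. Hence $\mathrm{OPT}_c\le\sum_tv_t+LhT/c$.

(b) Use the halving sequence with $\theta(s)=\mathbb 1\{s\ge8n\}$. Markov's inequality and (EC.5) give $\mathrm{ALG}\le T/4$. Also $\mathrm{OPT}_c\ge T-8cn\ge T-24cT/L\ge T/2$. ∎

## EC.2. Proof of Theorem 3

(a) By Lemma 1, it suffices to show that $\mathbb E\,\theta_{t,a_t}(s_t)\ge v_t/6$ for every $t$.

Fix a center $a$ with $x:=x_{t,a}>1/(2K)$. Put $\mu=\mu_{t,a}(x)$ and $x'=\frac12(x-\frac1{2K})\le x/2$. Each of the $\mu$ cases $\tau$ counted by $\mu_{t,a}(x)$ has $x_{\tau,a}\ge x'$.

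Center $a$ wins both $t$ and $\tau$ if $\xi_b>\xi_a(x_{t,b}/x+x_{\tau,b}/x_{\tau,a})$ for all $b\ne a$. Integrating over $\xi_a$ gives
$$\mathbb P(a_t=a_\tau=a)\ge\frac1{1/x+1/x_{\tau,a}-1}\ge\frac{2x'}3.$$

Let $N$ be the number of these $\mu$ cases that $a$ wins. On $\{a_t=a\}$, monotonicity, diminishing returns and (1) give
$$\theta_{t,a}(s_t)\ge\theta_{t,a}(N)\ge\frac{N+1}{\mu+1}\,v_t.$$
Moreover,
$$\mathbb E\big[(N+1)\mathbb 1\{a_t=a\}\big]\ge x+\tfrac23\mu x'\ge\tfrac23(\mu+1)x'.$$
Summing over centers,
$$\mathbb E\,\theta_{t,a_t}(s_t)\ge\frac{v_t}3\sum_a\max\Big\{0,\ x_{t,a}-\frac1{2K}\Big\}\ge\frac{v_t}6.$$

(b) Order the cases that the optimum gives to $a$ by increasing level. Since $L(\lceil i/L\rceil-1)<i$, Lemma 1 shows that the $i$th level is at least
$$\theta_a(\lceil i/L\rceil-1)\ge\frac{\lceil i/L\rceil}{i}\,\theta_a(i-1)\ge\frac{\theta_a(i-1)}L.$$
Thus $\sum_tv_t\ge\mathrm{OPT}/L$, and the proof of (a) gives $\mathrm{ALG}\ge\mathrm{OPT}/(6L)$.

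For the converse, use the halving sequence with $\theta(s)=\min\{1,(s+1)/T\}$. By (EC.5), $\mathrm{ALG}\le2n\le6T/L$, whereas $\mathrm{OPT}\ge T/2$. ∎

## EC.3. Proofs for Section 6.1

### EC.3.1. Proof of Theorem 4

**The policy.** Set
$$p=\frac1{1+\ln T},\qquad\gamma=\frac1{2\kappa}\sqrt{d\ln(1+T)+2\ln T}+\sqrt d.$$
Each audited case $\tau$ supplies a feature $\phi_\tau=\phi_{\tau,a_\tau}$ and a label $Y_\tau$, defined below. With sums over the audits before $t$, let
$$V_t=I+\sum\phi_\tau\phi_\tau^\top,\qquad\hat w_t=V_t^{-1}\sum Y_\tau\phi_\tau.$$
Let $\bar\alpha_{t,a}$ be the projection of $\langle\hat w_t,\phi_{t,a}\rangle+\gamma\|\phi_{t,a}\|_{V_t^{-1}}$ onto $[0,1]$.

For every case, compute shares, level and credits as in L-FILL, using the $\delta$-gradual curves $\bar\theta_{t,a}=\bar\alpha_{t,a}g_{t,a}$. Then toss an independent coin.

- With probability $1-p$, assign the case by the clocks and ignore its outcome.
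- With probability $p$, audit it. Draw $a_t$ from $x_t$ with fresh randomness and observe the outcome $o_t$. Draw a fresh Bernoulli variable $B_t$ with mean $\kappa/g_{t,a_t}(s_t)$, and set $Y_t=o_tB_t/\kappa$.

**Independence.** The *record* of case $t$ consists of its coin and, if it is audited, the pair $(a_t,Y_t)$. Given the clocks, the past and the audited center, $\kappa Y_t$ is Bernoulli with mean $\kappa\alpha_{t,a_t}$, whatever the value of $s_t$. The shares $x_t$ are functions of earlier records.

So, given the clocks and the past, the law of each record depends only on earlier records. The whole sequence of records is therefore independent of the clocks.

**Assignment loss.** Condition on all records. This fixes the curves $\bar\theta$, the shares and the levels, and it leaves the clocks independent and exponential. Inequality (EC.4) holds for the offline optimum $\overline{\mathrm{OPT}}$ of the curves $\bar\theta$.

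The proof of Lemma 2 applies to the unaudited cases, because their values $s_t+1$ at each center are still distinct positive integers. Their expected total shortfall below the levels is thus at most $3\delta T$.

An audited case falls short of its level by at most $\delta\ln T$, because $\mu_t+1\le T$. There are $pT$ audits in expectation. Hence
$$\mathbb E\Big[\overline{\mathrm{OPT}}-\sum_t\bar\theta_{t,a_t}(s_t)\Big]\le\delta T(\ln L+5).\tag{EC.7}$$

**Estimation loss.** We use Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011). Consider ridge regression with unit regularizer, predictable features of norm at most one, and conditionally $\sigma$-sub-Gaussian noise. With probability at least $1-\eta$, for all $t$,
$$\|\hat w_t-w\|_{V_t}\le\sigma\sqrt{\ln\det V_t+2\ln(1/\eta)}+\|w\|_2.$$
In addition, $\sum\|\phi_\tau\|^2_{V_\tau^{-1}}\le2\ln\det V_{T+1}\le2d\ln(1+T)$ always holds.

Our labels lie in $[0,1/\kappa]$, so we may take $\sigma=1/(2\kappa)$. Take $\eta=1/T$. On the resulting event,
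$$0\le\bar\alpha_{t,a}-\alpha_{t,a}\le2\gamma\|\phi_{t,a}\|_{V_t^{-1}}\qquad\text{for all }t\text{ and }a\in E_t.$$
In particular, $\mathrm{OPT}\le\mathbb E\,\overline{\mathrm{OPT}}+1$.

Let $D_t=\max\{0,\bar\alpha_{t,a_t}-\alpha_{t,a_t}\}$. This bounds $\bar\theta_{t,a_t}(s_t)-\theta_{t,a_t}(s_t)$ from above. Given the earlier records, $a_t$ has law $x_t$ whether or not case $t$ is audited. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\sum_tD_t=\frac1p\,\mathbb E\sum_{t\text{ audited}}D_t\le\frac1p\Big(2\gamma\sqrt{2pTd\ln(1+T)}+1\Big).$$
The right side is $O(\kappa^{-1}d\sqrt T(1+\ln T)^{3/2})$. Combining these bounds with (EC.7) proves the theorem. ∎

### EC.3.2. Proof of Remark 1

We use the usual hidden-arm construction (compare Blum and Ravichandran 2025). Let all centers be eligible, and let $n=\lceil T\ln K/K\rceil\le2T\ln K/K$. One uniformly chosen center has the curve $\min\{1,\delta\ln_+((s+1)/n)\}$. All others have the zero curve.

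Along the history of all-zero outcomes, a policy gives more than $n$ cases to at most $T/n\le K/\ln K$ centers. So, with probability at least $1-1/\ln K$, every assignment it makes has mean zero. Otherwise its means total at most $\delta T\ln K$. Hence $\mathrm{ALG}\le\delta T$, while
$$\mathrm{OPT}\ge\delta T\big(\ln(T/n)-1\big)\ge\delta T(\ln K-\ln\ln K-2).\qquad∎$$

## EC.4. Proof of Theorem 5

### EC.4.1. Upper Bound

**The policy.** Put $n_0=T/K\ge1$, $\lambda=\delta T/(2K\ln(1+K))$, and $U_t=\max_{a\in E_t}\theta_{t,a}(T-1)$. The policy designates some cases as *training cases*. Let $q_a(t)$ be the experience that center $a$ has gained from training cases before $t$. For $j\in E_t$, define a cost and a bonus:
$$C_{t,j}=U_t-\theta_{t,j}(n_0-1)\ge0,\qquad G_{t,j}=\lambda\sum_a\frac{\beta_{a,j}}{n_0+q_a(t)}.$$

- If $\max_j(G_{t,j}-C_{t,j})\ge0$, case $t$ is a training case and goes to a maximizer, with ties broken by index.
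- Otherwise it is passed to L-FILL with the $\delta$-gradual curves $m\mapsto\theta_{t,a}(q_a(t)+m)$.

L-FILL sees only the cases passed to it and ignores spillovers among them, so its actual mean rewards are at least its nominal ones. Its input is deterministic, so Theorem 1(a) applies.

**Step 1: Loss on training cases.** We have $z\le2\ln(1+z)$ on $[0,1]$. Applying this to each term of the bonus and telescoping gives
$$\sum_{t\text{ training}}G_{t,a_t}\le2\lambda\sum_a\ln\Big(1+\frac{q_a(T+1)}{n_0}\Big)\le2\lambda K\ln(1+K)=\delta T.\tag{EC.8}$$

The $i$th training case assigned to a center falls short of $U_t$ by at most $C_{t,a_t}+\delta\ln_+(n_0/i)$. Also $C_{t,a_t}\le G_{t,a_t}$, and the optimum earns at most $U_t$. By (EC.1) and (EC.8), the regret on training cases is at most $2\delta T$.

**Step 2: The optimum's experience.** Let an optimal assignment use center $a_t^*$, with experience $s_t^*$, on case $t$. Define
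$$\rho_a=\sum_t\frac{\beta_{a,a_t^*}}{n_0+q_a(t)}.$$
Since $q_a$ is nondecreasing and $n_0\ge1$,
$$s_t^*+1\le(1+\rho_a)(n_0+q_a(t))\qquad\text{whenever }a_t^*=a.\tag{EC.9}$$

The training rule ensures that
$$G_{t,a_t^*}\le C_{t,a_t^*}+G_{t,a_t}\mathbb 1\{t\text{ training}\}.$$
Spillovers only increase rewards, so (EC.6) gives $\sum_tU_t-\mathrm{OPT}\le\delta T(\ln K+1)$. Since $s_t^*\le T-1$, we also have $\theta_{t,a_t^*}(s_t^*)\le\theta_{t,a_t^*}(n_0-1)+\delta\ln K$. Together these give $\sum_tC_{t,a_t^*}\le\delta T(2\ln K+1)$.

Using (EC.8) and $\ln(1+K)\le1+\ln K\le L$,
$$\sum_a\rho_a=\frac1\lambda\sum_tG_{t,a_t^*}\le\frac{\delta T(2\ln K+2)}\lambda\le4KL^2.$$
Thus $W:=\sum_a(1+\rho_a)\le5KL^2$.

**Step 3: Loss on the other cases.** The choices $a_t^*$ are feasible in the problem passed to L-FILL. Suppose that they give center $a$ a total of $n_a$ such cases.

On the $i$th of these cases, the optimum's true reward exceeds its nominal reward $\theta_{t,a}(q_a(t)+i-1)$ by at most $\delta\ln_+Q$, where $Q=(s_t^*+1)/(q_a(t)+i)$. By $s_t^*+1\le T$ and (EC.9),
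$$Q\le\frac Ti\qquad\text{and}\qquad Q\le(1+\rho_a)\max\Big\{1,\frac{n_0}i\Big\}.$$
Both right sides are at least one, so $\ln_+Q$ is at most the average of their logarithms. By (EC.1), the total excess is at most
$$\frac\delta2\Big[\sum_{a:\,n_a>0}n_a\ln\frac{eT(1+\rho_a)}{n_a}+T\Big]\le\frac\delta2\big[T\ln W+2T\big].$$
The last step applies $\ln(ez)\le z$ with $z=T(1+\rho_a)/(Wn_a)$.

Adding Step 1, this excess, and the bound of Theorem 1(a) gives
$$R\le\delta T\big(2+\tfrac12\ln(5KL^2)+1+\ln L+4\big)\le\delta T\big(\tfrac12\ln K+2\ln L+8\big).\qquad∎$$

### EC.4.2. Lower Bound

Let $A=\frac12\ln K-\ln\ln K-\ln8$. Since $A-1\ge\frac12\ln K-\ln L-4$, it suffices to prove $R\ge\delta T(A-1)$. Regret is nonnegative, so we may assume $A>0$. This forces $K\ge8$, and hence $\ln K>2$.

Let $k=\lfloor\sqrt K\rfloor\ge\sqrt K/2$. Form $k$ disjoint groups, each with one hub and $k-1$ leaves. Set $\beta=1$ on the diagonal and between each hub and its leaves, in both directions. Set all other entries to zero.

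The first $\lceil T/\ln K\rceil$ cases are eligible at all hubs and have zero curves. Then one group is chosen uniformly. The remaining cases cycle through its leaves, each case being eligible at a single leaf. They have the $\delta$-gradual curve $\min\{1,\delta\ln(1+ks/T)\}$. The truncation is inactive because $1+k\le K$.

On each of these later cases, every policy has $\mathbb E s_t\le T/k+T/(k-1)\le3T/k$. By Jensen's inequality, it earns at most $\delta\ln4$. The clairvoyant gives all early cases to the hub of the chosen group, and earns at least $\delta\ln(k/\ln K)$ on each later case. The difference is at least $\delta A$ per case.

There are at least $T(1-2/\ln K)$ later cases, and $A\le\frac12\ln K$. Therefore
$$R\ge\delta TA\Big(1-\frac2{\ln K}\Big)\ge\delta T(A-1).\qquad∎$$
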